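# How Much Independence Does Adaptive Data Analysis Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily, Nissim, Smith, Steinke, Stemmer, and Ullman (STOC, 2016) showed that stable algorithms can answer a nearly quadratic number of adaptively chosen queries from one sample. Their theorems assume that the $n$ sample points are mutually independent. For nonadaptive statistical queries this is far more than is needed: $O(\log k)$-wise independence suffices for $k$ queries.

We determine how far the assumption can be weakened in the adaptive setting.

1. Answering $k$ adaptive statistical queries to accuracy $\alpha$ from a $t$-wise independent sample takes
$$n=\tilde\Theta\left(\frac1{\alpha^2}+\frac{\sqrt k}{\alpha}+\frac{k}{\alpha^2t}\right)$$
points. The lower bound holds for every mechanism. The upper bound comes from a new pseudorandomness theorem for the interactive Gaussian mechanism.

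2. The two general results of Bassily et al. need almost full independence. Their transfer theorem for $(\varepsilon,\delta)$-stable algorithms breaks down at $t=n-\Theta(\log(\varepsilon/\delta)/\varepsilon)$, and their bounds for low-sensitivity queries break down at $t=(1-\Theta(\alpha))n$.

## 1 Introduction

A sample need not be fully random to be representative. Records are often selected by a hash function, and randomized algorithms often expand a short seed into many test points. The usual justification is *limited independence*. If every $t=O(\log k)$ points are independent, then $O(\log(k)/\alpha^2)$ points estimate any $k$ fixed averages to within $\alpha$, just as independent points would [BR94].

This justification does not cover an analyst who chooses each query after seeing the earlier answers. The study of such analysts began with Dwork et al. [DFH+15] and Hardt and Ullman [HU14]. Bassily et al. [BNS+16] proved an optimal *transfer theorem*, by which differential privacy (in their terminology, max-KL stability) implies generalization. They deduced that $\tilde O(\sqrt k/\alpha^2)$ independent samples suffice for $k$ statistical or low-sensitivity queries. For statistical queries, Gribelyuk et al. [GLL+26] recently reduced this to $\tilde O(\sqrt k/\alpha+1/\alpha^2)$, nearly matching the lower bound of [HU14, SU15]. A bound with the same leading term is due to Lyu (see [CS26]).

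Less is known about dependent samples. Kontorovich, Sadigurschi, and Stemmer [KSS22] extended the transfer theorem to samples in which each point is nearly independent of all the others together. This excludes the standard $t$-wise independent samples, in which $t$ points determine the rest. Bassily and Freund [BF16] assumed only that the queries are concentrated, and answered roughly a linear number of them. Rapoport, Cohen, and Stemmer [RCS25] showed that noise-addition mechanisms cannot do better in that generality.

For a $t$-wise independent sample at constant accuracy, then, concentration gives at best about $n$ queries. Keeping only $t$ points gives about $t^2$. The known attacks on general mechanisms need about $n^2$. We show that the answer is $nt$, up to logarithmic factors.

### 1.1 Overview of Results

**Statistical Queries.** Let $n^*(k,\alpha,t)$ be the least $n$ such that, over every finite universe, some mechanism answers $k$ adaptive statistical queries to within $\alpha$, with probability $9/10$, from every $t$-wise independent sample of size $n$.

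**Theorem 1.1 (Main Theorem).** *For all $k\ge1$, $t\ge2$ and $0<\alpha\le1/100$,*
$$n^*(k,\alpha,t)=\tilde\Theta\left(\frac1{\alpha^2}+\frac{\sqrt k}{\alpha}+\frac{k}{\alpha^2t}\right),$$
*where the hidden factors are polynomial in $\log(k/\alpha)$.*

With the logarithmic independence that suffices for nonadaptive queries, the sample size must be nearly linear in $k$, and the quadratic saving is lost. The sample size $\tilde O(\sqrt k/\alpha^2)$ of [BNS+16] is achievable exactly when $t=\tilde\Omega(\sqrt k)$.

**The Transfer Theorem and Low-Sensitivity Queries.** The upper bound is not a consequence of stability alone. We exhibit a stable algorithm that overfits completely on a sample lacking only $O(\log(\varepsilon/\delta)/\varepsilon)$ degrees of independence. We also show that a single low-sensitivity query can force error $\Omega(1-t/n)$ on every mechanism. Table 1 summarizes the three thresholds.

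| Guarantee | Independence $t$ that is necessary and sufficient |
|---|---|
| Transfer theorem for $(\varepsilon,\delta)$-stable algorithms | $n-\Theta(\log(\varepsilon/\delta)/\varepsilon)$ |
| Low-sensitivity queries | $(1-\Theta(\alpha))\,n$ |
| $k$ adaptive statistical queries | $\tilde\Theta(1+k/(\alpha^2n))$ |

*Table 1. In each row, $n$ is assumed large enough for the guarantee to hold with independent samples.*

### 1.2 Overview of Techniques

**The Lower Bound.** We treat the entropy of the sample as a resource that accurate answers use up. The analyst asks random fingerprinting queries, omitting the points it already suspects of being in the sample. We show that each accurate answer reveals $\Omega(1/(\alpha^2n))$ nats about the sample. A sample of entropy $H$ therefore supports only $O(\alpha^2nH)$ queries, and a $t$-wise independent sample can have $H=O(t\log(n/\alpha))$.

The fingerprinting identity and the one-time pads in this argument are standard [BUV14, HU14, SU15, DSS+15]. A related measure of progress, the number of samples consistent with the transcript, was used against deterministic mechanisms in [CKM+26].

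**The Upper Bound.** Suppose a mechanism discards a random half of its sample and then answers $k$ adaptive queries with Gaussian noise of standard deviation $\sigma$. We prove that no analyst can tell a $t$-wise independent sample from an independent one once
$$t\gtrsim \frac{k}{n\sigma^2}+\log n .$$
The idea is to write the likelihood of a transcript, after a harmless truncation, as a multiple of an average of *Fourier shapes* [GKM15]. These are products of unit-modulus functions of the individual points. The multiple is only $\exp(O(k/(n\sigma^2)))$, while limited independence fools Fourier shapes on the retained half with error exponentially small in $t$.

It then suffices to give an optimal mechanism for independent samples that reads its sample only through noisy averages. We obtain one by adapting the hierarchy of [GLL+26].

**Computational Complexity.** Our mechanism runs in polynomial time, given the ability to evaluate queries. The lower bound is information-theoretic: its analyst computes a posterior distribution, and its universe has $\log|\mathcal X|=O(k+\log(n/\alpha))$.

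## 2 Preliminaries

### 2.1 Queries and Samples

Let $\mathbf P$ be a distribution on a finite universe $\mathcal X$. A distribution $\mu$ on $\mathcal X^n$ is *$t$-wise independent with marginal $\mathbf P$* if every $\min(t,n)$ of its coordinates are independent draws from $\mathbf P$.

Our hard instances use the *polynomial sample* $(f(1),\dots,f(n))$, where $f$ is a uniformly random polynomial of degree less than $\min(t,n)$ over a prime field $\mathbb F_N$ with $N>n$. It is $t$-wise independent with uniform marginal, and its entropy is $\min(t,n)\ln N$. Entropy and information are measured in nats.

For $h:\mathcal X\to\mathbb R$, write $h(\mathbf P)$ for its mean and $h(\mathbf x)$ for its average over a sample $\mathbf x$. We use three kinds of queries.

- A **statistical query** is a function $q:\mathcal X\to[0,1]$.
- A **linear query** has the form $f(\mathbf x)=\frac1n\sum_if_i(x_i)$, with each $f_i$ taking values in $[-1,1]$.
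- A **low-sensitivity query** is a function $q:\mathcal X^n\to\mathbb R$ that changes by at most $1/n$ when one point changes. Its population value $q(\mathbf P)$ is its mean under $\mathbf P^n$.

### 2.2 Mechanisms for Adaptive Queries

The analyst chooses $\mathbf P$ and a $t$-wise independent $\mu$ with marginal $\mathbf P$. The mechanism receives $\mathbf x\sim\mu$, which the analyst does not see. It then gives answers $a_1,\dots,a_k$ to adaptively chosen queries $q_1,\dots,q_k$. Its own coins are fully random. It is *$(\alpha,\beta)$-accurate* if, for every analyst, $\max_j|a_j-q_j(\mathbf P)|\le\alpha$ with probability at least $1-\beta$.

The *Gaussian mechanism* $\mathcal G_\sigma$ answers each linear query $f$ with $f(\mathbf x)+\mathcal N(0,\sigma^2)$, using fresh noise.

### 2.3 Stability

An algorithm $\mathcal W$ is *$(\varepsilon,\delta)$-stable*, or differentially private, if $\Pr[\mathcal W(\mathbf x)\in R]\le e^\varepsilon\Pr[\mathcal W(\mathbf x')\in R]+\delta$ for all events $R$ and all $\mathbf x,\mathbf x'$ differing in one point. We use three known results.

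**Lemma 2.1** ([BNS+16], proof of Lemma 3.1). *Suppose an $(\varepsilon,\delta)$-stable algorithm maps $\mathbf x\sim\mathbf P^n$ to a statistical query $h$. Then $\mathbb E\,h(\mathbf x)\le e^\varepsilon\mathbb E\,h(\mathbf P)+\delta$ and $\mathbb E\,h(\mathbf P)\le e^\varepsilon\mathbb E\,h(\mathbf x)+\delta$. In particular, for $\varepsilon\le1$,*
$$|\mathbb E\,h(\mathbf x)-\mathbb E\,h(\mathbf P)|\le2\varepsilon\,\mathbb E\,h(\mathbf P)+\delta .$$

**Theorem 2.2** (Transfer theorem; [BNS+16], Theorem 7.2). *Let $0<\varepsilon<1/3$, $0<\delta<\varepsilon/4$ and $n\ge\varepsilon^{-2}\ln(4\varepsilon/\delta)$. If an $(\varepsilon,\delta)$-stable algorithm maps $\mathbf x\sim\mathbf P^n$ to a low-sensitivity query $q$, then $\Pr[|q(\mathbf x)-q(\mathbf P)|\ge18\varepsilon]<\delta/\varepsilon$.*

**Lemma 2.3** (Target charging; [CL23], Lemmas 2.2 and 2.3 with advanced composition). *Run an adaptively chosen sequence of $(\varepsilon',0)$-stable algorithms on one sample, and suppose at most $m\ge1$ of them return something other than a distinguished symbol. If $\Lambda\ge1$ and $\varepsilon'\Lambda\sqrt m\le1$, then the sequence of outputs is $(O(\varepsilon'\Lambda\sqrt m),e^{-\Lambda})$-stable.*

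## 3 From Limited Independence to Indistinguishable Answers

### 3.1 Warmup: Pairwise Independence

The main proof compares the real transcript with a reference transcript that does not depend on the sample. For pairwise independence a simple reference is enough.

**Lemma 3.1.** *With a suitable $\sigma$, the Gaussian mechanism is $(\alpha,1/10)$-accurate for $k$ statistical queries, given $n\ge50k\ln(40k)/\alpha^2$ pairwise independent points.*

*Proof.* Set $\sigma^2=\alpha^2/(2\ln(40k))$ and fix the analyst's coins. Let $Q$ be the law of the transcript when each answer is $q_j(\mathbf P)+\mathcal N(0,\sigma^2)$. Under $Q$, all answers are accurate with probability at least $19/20$.

Let $p(\cdot\mid\mathbf x)$ be the law of the real transcript. By the chain rule,
$$\mathbb E_{\mathbf x}\,\mathrm{KL}\big(Q\,\|\,p(\cdot\mid\mathbf x)\big)=\frac1{2\sigma^2}\sum_j\mathbb E_Q\,\mathbb E_{\mathbf x}\big(q_j(\mathbf x)-q_j(\mathbf P)\big)^2\le\frac{k}{8n\sigma^2},$$
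because the queries drawn under $Q$ are independent of $\mathbf x$. By convexity and Pinsker's inequality, the real transcript is within total variation distance $\sqrt{k/(16n\sigma^2)}\le1/20$ of $Q$. ∎

### 3.2 Thinned Samples Fool Fourier Shapes

A *Fourier shape* is a function $F(\mathbf z)=\prod_{i=1}^nF_i(z_i)$ in which each $F_i$ takes complex values of modulus one. The *thinning* of $\mathbf x$ is the vector $\mathbf z$ obtained by replacing each point independently, with probability $1/2$, by a new symbol $\bot$.

The next lemma is a version, for deletions, of the principle that limited independence plus noise fools products [HLV18]. Its proof uses the decomposition of Forbes and Kelley [FK18].

**Lemma 3.2.** *Let $t\ge2$ and $d=\lfloor t/2\rfloor$. Let $\mathbf z$ be the thinning of a $t$-wise independent sample with marginal $\mathbf P$, and let $\mathbf z'$ be the thinning of a sample from $\mathbf P^n$. Every Fourier shape satisfies*
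$$|\mathbb EF(\mathbf z)-\mathbb EF(\mathbf z')|\le n2^{-d/2}.$$

*Proof.* Averaging over the thinning turns $F$ into $\prod_ih_i(x_i)$, where $h_i(x)=(F_i(\bot)+F_i(x))/2$ and $|h_i|\le1$. With means taken under $\mathbf P$, put
$$c_i=\mathbb Eh_i,\qquad\tilde h_i=h_i-c_i,\qquad v_i=\mathbb E|\tilde h_i|^2 .$$
Then $|c_i|^2\le(1+|\mathbb EF_i|^2)/2$ and $v_i=(1-|\mathbb EF_i|^2)/4$. Hence $|c_i|^2+2v_i\le1$.

Expand $\prod_i(c_i+\tilde h_i)$. The constant term equals $\mathbb EF(\mathbf z')$. Terms with between $1$ and $d-1$ factors $\tilde h$ have mean zero. Group the remaining terms by the position $i$ of their $d$-th such factor. The $i$-th group equals $W_i\prod_{l>i}h_l$, where
$$W_i=\sum_{T\subseteq[i]:\ |T|=d,\ i\in T}\ \prod_{l\in T}\tilde h_l\prod_{l\in[i]\setminus T}c_l .$$
Any two summands of $W_i$ involve at most $2d\le t$ coordinates together, so distinct summands are orthogonal. Therefore
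$$\mathbb E|W_i|^2=\sum_T\prod_{l\in T}v_l\prod_{l\in[i]\setminus T}|c_l|^2\le2^{-d}\prod_{l\le i}\big(|c_l|^2+2v_l\big)\le2^{-d}.$$
Each of the $n$ groups thus has mean at most $\mathbb E|W_i|\le2^{-d/2}$ in absolute value. ∎

### 3.3 From Fourier Shapes to Adaptive Transcripts

**Theorem 3.3 (Pseudorandomness Theorem).** *Let $\nu$ be a product distribution on a finite set $\mathcal Z^n$. Let $\mu$ be any distribution with $|\mathbb E_\mu F-\mathbb E_\nu F|\le\eta$ for every Fourier shape $F$, where $\eta>0$. Suppose $n\sigma^2\ge2$. For every analyst asking $k$ adaptive linear queries of $\mathcal G_\sigma$, the transcripts under $\mu$ and under $\nu$ have total variation distance at most*
$$2\exp\left(\frac{k}{2n\sigma^2}\right)\eta^{1/6}.$$

*Proof.* Put $I=k/(n\sigma^2)$ and fix the analyst's coins. A transcript is then a vector $y=(a_1,\dots,a_k)$, and the query $f_j$ is determined by $a_1,\dots,a_{j-1}$.

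We build a reference distribution that predicts each answer by exponential reweighting. Given $y$, set $\pi_0=\nu$ and define recursively
$$m_j=\mathbb E_{\pi_{j-1}}f_j,\qquad u_j=\frac{a_j-m_j}\sigma,\qquad D_j(\mathbf z)=\frac{f_j(\mathbf z)-m_j}\sigma,\qquad\pi_j\propto\pi_{j-1}\,e^{u_jD_j}.$$
Each $\pi_j$ is a product distribution, because the queries are linear.

Let $\varphi$ be the standard normal density and let $Q(y)=\prod_j\varphi(u_j)/\sigma$. Since $m_j$ depends only on earlier answers, $Q$ is a probability density, and under it the $u_j$ are independent standard normals. The real density of $y$ given the sample $\mathbf z$ is
$$p(y\mid\mathbf z)=\prod_j\frac{\varphi(u_j-D_j)}\sigma=Q(y)\,e^{A-V/2},\qquad A=\sum_ju_jD_j(\mathbf z),\quad V=\sum_jD_j(\mathbf z)^2.\tag{1}$$

**Claim 3.4.** *In the real interaction with $\mathbf z\sim\nu$, we have $\Pr[A>B]\le e^{I/2-B/5}$ for every $B$.*

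*Proof of the claim.* Fix $y$. Under $\pi_{j-1}$, the variable $D_j$ is a centered sum of $n$ independent terms, each lying in an interval of length $2/(n\sigma)$. Telescoping and Hoeffding's lemma give
$$\mathbb E_{\mathbf z\sim\nu}\,e^A=\prod_j\mathbb E_{\pi_{j-1}}e^{u_jD_j}\le\exp\left(\frac{\sum_ju_j^2}{2n\sigma^2}\right).$$
By (1), the real interaction therefore satisfies
$$\mathbb E\,e^{V/2}=\int Q(y)\,\mathbb E_{\mathbf z\sim\nu}e^A\,dy\le\left(1-\frac1{n\sigma^2}\right)^{-k/2}\le e^I .$$
In that interaction $u_j=D_j+\zeta_j$, where $\zeta_j$ is a fresh standard normal. Thus $A=V+\sum_j\zeta_jD_j$. By Cauchy–Schwarz,
$$\mathbb E\,e^{A/5}\le\left(\mathbb E\,e^{\frac25\sum_j\zeta_jD_j-\frac2{25}V}\right)^{1/2}\left(\mathbb E\,e^{\frac{12}{25}V}\right)^{1/2}\le e^{I/2},$$
since the first expectation is that of an exponential martingale and equals one. Markov's inequality proves the claim. ∎

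Now define the truncated likelihood
$$K_y(\mathbf z)=\exp\big(-|A-B|-V/2\big).$$
By (1),
$$p(y\mid\mathbf z)\ge e^BQ(y)K_y(\mathbf z),\qquad\text{with equality when }A\le B.\tag{2}$$

Let $\xi$ be a standard Cauchy variable and let $g_1,\dots,g_k$ be standard normals, all independent. Their characteristic functions give
$$K_y(\mathbf z)=\mathbb E_{\xi,g}\exp\Big(\mathrm i\,\xi(A-B)+\mathrm i\sum_jg_jD_j(\mathbf z)\Big).$$
For fixed $y,\xi,g$, the exponent is a purely imaginary sum of functions of single coordinates. So $K_y$ is an average of Fourier shapes, and $\mathbb E_\mu K_y\ge\mathbb E_\nu K_y-\eta$.

Let $p_\mu$ and $p_\nu$ be the two transcript densities. Using the inequality in (2) under $\mu$, and its equality case under $\nu$,
$$p_\mu(y)\ge e^BQ(y)\big(\mathbb E_\nu K_y-\eta\big)\ge p_\nu(y)-\mathbb E_\nu\big[p(y\mid\mathbf z)\mathbf 1_{A>B}\big]-e^B\eta\,Q(y).$$
Integrating and applying Claim 3.4,
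$$\int(p_\nu-p_\mu)_+\le e^{I/2-B/5}+e^B\eta .$$
Choosing $e^B=\eta^{-5/6}$ completes the proof. ∎

By Lemma 3.2, the theorem applies to thinned $t$-wise independent samples with $\eta=n2^{-\lfloor t/2\rfloor/2}$.

## 4 Application: A Nearly Optimal Mechanism

### 4.1 A Mechanism That Uses Only Noisy Averages

The mechanism of [GLL+26] reweights its sample by solving an optimization problem, so Theorem 3.3 does not apply to it directly. We give a variant whose weights are functions of the transcript. The rate, and the idea of a hierarchy of blocks with geometrically varying stability, are theirs.

**Theorem 4.1.** *Let $0<\alpha,\beta\le1/10$ and $\Lambda=\lceil C\ln(k/(\alpha\beta))\rceil$, where $C$ is a sufficiently large constant. Given $n\ge\Lambda^7(1/\alpha^2+\sqrt k/\alpha)$ independent points, there is an $(\alpha,\beta)$-accurate mechanism for $k$ statistical queries that accesses its sample only through at most $\Lambda k$ calls to $\mathcal G_\sigma$, with $\sigma=\alpha/\Lambda^3$.*

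*Proof.* Let $L$ be the largest integer with $4^L\le\min(k,\alpha^{-2})$. Split the sample into blocks $S_0,\dots,S_L$ of size $n_0=\lfloor n/(L+1)\rfloor$. Set
$$\tau=\alpha/\Lambda,\qquad\varepsilon_\ell=2^\ell\tau\le1/\Lambda,\qquad M_\ell=576\cdot4^\ell,\qquad\delta=e^{-\Lambda}.$$
For $1\le\ell\le L$, the mechanism maintains a function $v_\ell:\mathcal X\to\mathbb R$, initially zero, and the weight function
$$w_\ell=4\varepsilon_\ell\,v_\ell\big/\sqrt{v_\ell^2+M_\ell}.$$

> **On query $q$:**
>
> 1. For $\ell=1,\dots,L$, repeat the following test until it passes.
>    - Probe $q(S_{\ell-1})-q(S_\ell)-(w_\ell q)(S_L)$, obtaining $Y$.
>    - If $|Y|\le\tau$, the test passes. Otherwise set $v_\ell\leftarrow v_\ell+\operatorname{sign}(Y)\,q$. If this was the $M_\ell$-th update of $v_\ell$, abort.
> 2. Probe $q(S_L)+\sum_\ell(w_\ell q)(S_L)$ and output the result.

A *probe* works as follows. Since $\sum_\ell|w_\ell|\le1$, each probed quantity is $2n/n_0$ times a linear query. We ask that query of $\mathcal G_\sigma$, rescale the answer, and add Laplace noise of scale $\tau/\Lambda$. The rescaled Gaussian noise has standard deviation at most $\tau/\Lambda$.

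There are at most $(L+1)k+\sum_\ell M_\ell\le\Lambda k$ probes. Call the noise *small* if every probe has error at most $\tau/2$. This fails with probability $\gamma\le3\Lambda ke^{-\Lambda/4}$.

Let the *record* consist of the queries, the answers, and the outcome of each test (pass, $+$, or $-$). The record determines the functions $v_\ell$.

**Claim 4.2.** *For each $\ell$, and any fixed values of the other blocks, the record is an $(\varepsilon_\ell,\delta)$-stable function of $S_\ell$.*

*Proof of the claim.* The Laplace noise makes each probe $(\varepsilon',0)$-stable with $\varepsilon'=4\Lambda/(n_0\tau)$. Apply Lemma 2.3 with "pass" as the distinguished symbol.

For $\ell<L$, only tests at levels $\ell$ and $\ell+1$ touch $S_\ell$, so we may take $m=O(4^\ell)$. For $\ell=L$, counting the answers too, we may take $m=O(k)$. In both cases $\sqrt m=O(2^\ell(1+\alpha\sqrt k))$. The stability parameter is thus $O(\Lambda^22^\ell(1+\alpha\sqrt k)/(n_0\tau))$, which is at most $2^\ell\tau$ by the assumption on $n$. ∎

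**Claim 4.3.** *Each level aborts with probability $O((\gamma+\delta)/\tau)$.*

*Proof of the claim.* Fix $\ell$ and write $M=M_\ell$. Let $E$ be the event that level $\ell$ aborts. Let $v$ be the final value of $v_\ell$ on $E$, and the zero function otherwise, so that $|v|\le M$. Consider
$$Z=v(S_{\ell-1})-v(S_\ell)-4\varepsilon_\ell\,|v|(S_L).$$

We first bound $\mathbb EZ$ from above. Apply Lemma 2.1 to the positive and negative parts of $v/M$ on the blocks $S_{\ell-1}$ and $S_\ell$, and to $|v|/M$ on $S_L$. This gives
$$\mathbb E[v(S_{\ell-1})-v(S_\ell)]\le3\varepsilon_\ell\,\mathbb E|v|(\mathbf P)+4M\delta,\qquad\mathbb E|v|(\mathbf P)\le\tfrac43\,\mathbb E|v|(S_L)+M\delta .$$
Hence $\mathbb EZ\le5M\delta$.

For a lower bound, let $\psi(y)=\sqrt{y^2+M}$. Then $w_\ell=4\varepsilon_\ell\psi'(v_\ell)$ and $0\le\psi''\le1/\sqrt M$. On $E$, let $0=v^{(0)},\dots,v^{(M)}=v$ be the successive values of $v_\ell$. At every point of $\mathcal X$, Taylor's theorem gives
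$$\sum_{i=1}^M\psi'(v^{(i-1)})\,\big(v^{(i)}-v^{(i-1)}\big)\ge\psi(v)-\psi(0)-\frac{\sqrt M}2\ge|v|-\frac32\sqrt M .$$
When the noise is small, each update with sign $s$ satisfies
$$s\big(q(S_{\ell-1})-q(S_\ell)\big)\ge\tau/2+s\,(w_\ell q)(S_L).$$
Summing over the $M$ updates yields $Z\ge M\tau/2-6\varepsilon_\ell\sqrt M=M\tau/4$ on $E$, provided the noise is small.

We always have $Z\ge-3M$, and $Z=0$ outside $E$. So $\mathbb EZ\ge M\tau\Pr[E]/4-4M\gamma$. Comparing the two bounds proves the claim. ∎

It remains to check the answers. When the noise is small, a passed test certifies that its probed quantity is at most $3\tau/2$ in absolute value. Telescoping over the levels, every answer satisfies
$$|a_j-q_j(S_0)|\le(3L+1)\tau/2\le\alpha/2 .$$
Let $E'$ be the event that some answer exceeds $q_j(\mathbf P)+\alpha$. Let $h$ be the first such query on $E'$, and zero otherwise. Lemma 2.1 on the block $S_0$ gives
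$$\frac\alpha2\Pr[E']-2\gamma\le\mathbb E[h(S_0)-h(\mathbf P)]\le2\tau\Pr[E']+\delta .$$
Thus $\Pr[E']=O((\gamma+\delta)/\alpha)$. Underestimates are handled symmetrically. (This use of events determined by the transcript follows Jung et al. [JLN+20].) For large $C$, the failure and abort probabilities sum to at most $\beta$. ∎

### 4.2 The Upper Bound

**Corollary 4.4.** *With $\Lambda$ as above and $t\ge\Lambda$, there is a $(2\alpha,2\beta)$-accurate mechanism for $k$ statistical queries on $t$-wise independent samples of size*
$$n=\left\lceil\Lambda^8\left(\frac1{\alpha^2}+\frac{\sqrt k}\alpha+\frac k{\alpha^2t}\right)\right\rceil .$$

*Proof.* Thin the sample, extend each query by $q(\bot)=0$, run the mechanism of Theorem 4.1, and double its answers.

If the original sample is drawn from $\mathbf P^n$, then the thinned points are independent with marginal $\frac12\mathbf P+\frac12\delta_\bot$. In that case the procedure is $(2\alpha,\beta)$-accurate.

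Now regard the analyst and the mechanism of Theorem 4.1 together as one analyst, who asks at most $\Lambda k$ linear queries of $\mathcal G_\sigma$. Failure is an event determined by this analyst's coins and transcript. We have $n\sigma^2\ge2$ and $\Lambda k/(n\sigma^2)\le t/\Lambda$. By Lemma 3.2 and Theorem 3.3, passing to a $t$-wise independent sample changes the failure probability by at most
$$2e^{t/(2\Lambda)}\,n^{1/6}\,2^{-\lfloor t/2\rfloor/12}\le\beta .$$
The last inequality holds for large $C$, since $t\ge\Lambda$ and $\ln n\le\Lambda/100$. ∎

Take $\beta=1/20$ and halve $\alpha$. This proves the upper bound in Theorem 1.1 for $t\ge\Lambda$. For $2\le t<\Lambda$, the bound of Lemma 3.1 is already $\tilde O(k/(\alpha^2t))$.

## 5 From Accuracy to Entropy Loss: The Lower Bound

### 5.1 Natural Mechanisms

Following [HU14], call a mechanism *natural* if it sees each query only through its values on the sample. The next theorem uses nothing about the joint law of the sample except its entropy.

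**Theorem 5.1.** *Let $0<\alpha\le1$ and $N\ge2n^2/\alpha^3$, and let $\mathbf P$ be uniform on $[N]$. Draw the sample from any distribution on $[N]^n$ of entropy at most $H$, where $H>0$. For every natural mechanism, there is an analyst asking $k$ Boolean statistical queries such that the expected fraction of answers within $\alpha$ of $q_j(\mathbf P)$ is at most*
$$43\alpha+30\alpha\sqrt{n\cdot\min(1,H/k)} .$$

*Proof.* Let $S\subseteq[N]$ be the set of sampled points, and let $\Phi$ be the standard normal distribution function. The analyst keeps the history $\mathcal H_j=(\theta_l,g_l,e_l)_{l\le j}$.

> **In round $j$:**
>
> 1. Let $B_j=\{u:\Pr[u\in S\mid\mathcal H_{j-1}]>1/n\}$.
> 2. Draw $\theta_j$ uniformly from $[-1,1]$, and draw independent standard normals $g_j(u)$ for $u\in[N]$.
> 3. Ask $q_j(u)=\mathbf 1[u\notin B_j\text{ and }\theta_j+g_j(u)>0]$, and receive $a_j$.
> 4. Draw a sign $e_j\in\{\pm1\}$ with mean $\tanh\big((a_j-\Phi(\theta_j))/(2\alpha)\big)$.

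The membership probabilities sum to at most $n$, so $|B_j|\le n^2\le\alpha N/2$. By Chebyshev's inequality, $|q_j(\mathbf P)-\Phi(\theta_j)|\le\alpha$ except with probability $1/(N\alpha^2)\le\alpha$. Define
$$p_j=\Pr\big[|a_j-\Phi(\theta_j)|\le2\alpha\big].$$
Then the $j$-th answer is accurate with probability at most $p_j+\alpha$.

Write $T_j=S\setminus B_j$ and $G_j(T)=\sum_{u\in T}g_j(u)$. The first claim is a fingerprinting lemma: accuracy forces correlation with the sample.

**Claim 5.2.** $\mathbb E[e_jG_j(T_j)]\ge p_j/(20\alpha)-1$.

*Proof of the claim.* Condition on the sample, the earlier rounds, and the mechanism's coins. Since the mechanism is natural, $a_j=R\big((\theta_j+g_j(u))_{u\in T_j}\big)$ for some function $R$. Let
$$\Psi(\theta,\theta')=\mathbb E_g\tanh\left(\frac{R\big((\theta+g(u))_{u\in T_j}\big)-\Phi(\theta')}{2\alpha}\right).$$
Differentiating the Gaussian density shows that $\partial_1\Psi(\theta,\theta)=\mathbb E[e_jG_j(T_j)\mid\theta_j=\theta]$. Since $\Phi'(1)\tanh'(1)/2>1/20$, we also have, for $|\theta|\le1$,
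$$-\partial_2\Psi(\theta,\theta)\ge\frac1{20\alpha}\Pr\big[|a_j-\Phi(\theta)|\le2\alpha\ \big|\ \theta_j=\theta\big].$$
The average of $(\partial_1+\partial_2)\Psi(\theta,\theta)$ over $[-1,1]$ is $(\Psi(1,1)-\Psi(-1,-1))/2\ge-1$. Rearranging and removing the conditioning proves the claim. ∎

The second claim shows that this correlation is new information about the sample.

**Claim 5.3.** *For $0<\lambda\le1/\sqrt n$,*
$$I(S;\theta_j,g_j,e_j\mid\mathcal H_{j-1})\ge\lambda\,\mathbb E[e_jG_j(T_j)]-\frac{\lambda^2n}2-1.1\lambda .$$

*Proof of the claim.* Condition on $\mathcal H_{j-1}$ and drop the index $j$. Let $T'$ and $T''$ be independent copies of $T$, also independent of $(\theta,g,e)$. The Donsker–Varadhan inequality bounds the mutual information from below by
$$\lambda\,\mathbb E[eG(T)]-\ln\mathbb E\exp(\lambda eG(T')).$$
Since $e$ is a sign, $\exp(\lambda eG)=\cosh(\lambda G)+e\sinh(\lambda G)$. Average the second term over $T'$ and apply Cauchy–Schwarz:
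$$\mathbb E\exp(\lambda eG(T'))\le \exp(\lambda^2n/2)+\Big(\mathbb E\big[\sinh(\lambda G(T'))\sinh(\lambda G(T''))\big]\Big)^{1/2}.$$
For fixed $T'$ and $T''$, the Gaussian expectation inside the root equals
$$\exp\big(\lambda^2(|T'|+|T''|)/2\big)\sinh\big(\lambda^2|T'\cap T''|\big)\le1.2\,\lambda^2\exp(\lambda^2n)\,|T'\cap T''| ,$$
because $\sinh y\le1.2y$ on $[0,1]$. By the choice of $B$,
$$\mathbb E|T'\cap T''|=\sum_{u\notin B}\Pr[u\in S]^2\le\frac1n\,\mathbb E|S|\le1 .$$
Hence $\mathbb E\exp(\lambda eG(T'))\le\exp(\lambda^2n/2)(1+1.1\lambda)$. Taking logarithms and averaging over the history proves the claim. ∎

By the chain rule, the left sides in Claim 5.3 sum to $I(S;\mathcal H_k)\le H$. Writing $\bar p$ for the average of the $p_j$, the two claims give
$$\frac{\bar p}{20\alpha}\le2.1+\frac H{k\lambda}+\frac{\lambda n}2 .$$
If $H\le k$, take $\lambda=\sqrt{H/(kn)}$, which makes the right side $2.1+1.5\sqrt{nH/k}$. If $H>k$, Claim 5.2 and $\mathbb E|G_j(T_j)|\le\sqrt n$ give $\bar p/(20\alpha)\le1+\sqrt n$. In both cases $\bar p+\alpha$ satisfies the stated bound. ∎

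### 5.2 Arbitrary Mechanisms

**Corollary 5.4.** *Let $\alpha\le1/100$, and let $N$ be the least prime that is at least $2n^2/\alpha^3$. Suppose some mechanism over $\mathcal X=\mathbb F_N\times\{0,1\}^k$ is $(\alpha,1/10)$-accurate for $k$ statistical queries on all $t$-wise independent samples of size $n$. Then*
$$n\ge\frac1{5000\,\alpha^2}\qquad\text{and}\qquad k\le5000\,\alpha^2\,n\min(t,n)\ln N .$$

*Proof.* The analyst draws independent uniform keys $\kappa_u\in\{0,1\}^k$ and takes $\mathbf P$ uniform on $\{(u,\kappa_u):u\in\mathbb F_N\}$. The sample is $((u_i,\kappa_{u_i}))_{i\le n}$, where $(u_i)$ is the polynomial sample. For every choice of keys, it is $t$-wise independent with marginal $\mathbf P$.

To ask a Boolean query $q_j$ on $\mathbb F_N$, the analyst submits
$$(u,\kappa)\mapsto c_j(u)\oplus\kappa(j),\qquad\text{where }c_j(u)=q_j(u)\oplus\kappa_u(j).$$
This has the same population value as $q_j$. For unsampled $u$, each bit $c_j(u)$ is a fresh uniform bit, whatever $q_j(u)$ may be.

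A natural mechanism over $\mathbb F_N$ can therefore simulate the given mechanism exactly. It draws the keys of the sampled points and the remaining bits $c_j(u)$ itself. Apply Theorem 5.1 to this simulator with $H=\min(t,n)\ln N$. We obtain
$$0.9\le0.43+30\alpha\sqrt{n\min(1,H/k)},$$
which implies both inequalities. ∎

This proves the lower bound in Theorem 1.1. Indeed, we may assume $n\le k/\alpha^2$, so that $\ln N=O(\log(k/\alpha))$. Bounding $\min(t,n)$ by $n$ gives the term $\sqrt k/\alpha$, and bounding it by $t$ gives the term $k/(\alpha^2t)$.

## 6 The Transfer Theorem and Low-Sensitivity Queries

### 6.1 The Threshold for the Transfer Theorem

Error-correcting codes were used by De [De12] and by Rogers et al. [RRST16] to show that stable algorithms can reveal a great deal about correlated inputs. The same idea locates the threshold for Theorem 2.2 to within a constant factor.

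**Theorem 6.1.** *Let $\varepsilon,\delta,n$ be as in Theorem 2.2, and put $r_0=\ln(\varepsilon/\delta)/\varepsilon$.*

1. *Suppose $\mathbf x$ is $(n-r)$-wise independent with $r\le r_0/2$. If an $(\varepsilon,\delta)$-stable algorithm maps $\mathbf x$ to a low-sensitivity query $q$, then $\Pr[|q(\mathbf x)-q(\mathbf P)|\ge19\varepsilon]\le2\sqrt{\delta/\varepsilon}$.*
2. *For $r=2\lceil r_0\rceil$, there are an $(n-r)$-wise independent sample and an $(\varepsilon,\delta)$-stable algorithm that, with probability $1/2$, outputs a statistical query with $q(\mathbf x)-q(\mathbf P)\ge0.99$.*

*Proof.* For part 1, obtain $\mathbf x'\sim\mathbf P^n$ by redrawing the last $r$ points of $\mathbf x$. Since $r/n\le\varepsilon$, the event in question implies $|q(\mathbf x')-q(\mathbf P)|\ge18\varepsilon$. Apply stability $r$ times to change the algorithm's input to $\mathbf x'$, and then apply Theorem 2.2. The probability is at most
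$$e^{r\varepsilon}\frac\delta\varepsilon+\delta\,\frac{e^{r\varepsilon}-1}{e^\varepsilon-1}\le2\sqrt{\delta/\varepsilon}.$$

For part 2, let $\rho=\lceil r_0\rceil$, and use the polynomial sample with $t=n-2\rho$ and $N\ge100n$. Its support is a code of minimum distance $2\rho+1$. If the input is at distance $d\le\rho$ from a codeword, the algorithm outputs the indicator of that codeword's entries with probability
$$p(d)=\min\left\{\frac12,\ \delta\,\frac{e^{\varepsilon(\rho-d)}-1}{e^\varepsilon-1}\right\}.$$
In all other cases it outputs the zero query.

We have $p(\rho)=0$, and an input within distance $\rho-1$ of a codeword has all its neighbors within distance $\rho$ of the same codeword. Moreover,
$$0\le p(d)-p(d+1)\le(e^\varepsilon-1)\,p(d+1)+\delta\le(e^\varepsilon-1)(1-p(d))+\delta .$$
These inequalities give stability for both possible outputs. Finally, $p(0)=1/2$ by the choice of $\rho$, and the indicator has $q(\mathbf x)=1$ and $q(\mathbf P)\le n/N$. ∎

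### 6.2 The Threshold for Low-Sensitivity Queries

A mechanism can overwrite its last $n-t$ points with a fixed element. This leaves $t$ independent points and changes every low-sensitivity query by at most $(n-t)/n$. So when $t\ge(1-\alpha)n$, guarantees for independent samples carry over with additional error $\alpha$. This loss is unavoidable up to a constant factor, even for one fixed query.

**Theorem 6.2.** *For $1\le t<n$, there are a finite universe and a low-sensitivity query $q$ with the following property. Every mechanism, on some $t$-wise independent sample of size $n$, misses $q(\mathbf P)$ by more than $(n-t)/(3n)$ with probability at least $1/2$.*

*Proof.* Call a $(t+1)$-element set $T\subseteq\mathbb F_N$ *free* if no outcome of the polynomial sample contains all of it. At most $N^t\binom n{t+1}$ such sets are not free. So, for a large enough prime $N$, with probability at least $3/4$, a list of $n$ independent uniform indices has distinct entries and all its $(t+1)$-subsets are free.

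Choose a uniform secret bit $b$. Independently for each free $T$, give the members of $T$ random bits, called shares, whose parity is $b$. The *record* of $u$ consists of $u$ and all its shares. The universe consists of all possible records, and $\mathbf P$ is uniform on the $N$ records just generated.

Call a set of positions $J\subseteq[n]$ *good* for a dataset if every $t+1$ positions in $J$ carry distinct indices that form a free set, and their shares for that set have parity $1$. Let $q$ be the size of the largest good set, divided by $n$. Subsets of good sets are good, so $q$ has sensitivity $1/n$. The definition of $q$ does not depend on $b$ or on the generated shares.

Every set of at most $t$ positions is good. If $b=0$, then $q(\mathbf P)=t/n$. If $b=1$, then $q(\mathbf P)\ge t/n+3(n-t)/(4n)$.

Now give the mechanism the records indexed by a polynomial sample. These records omit at least one share of every free set, so they are independent of $b$. No answer is within $(n-t)/(3n)$ of the population value in both cases. The mechanism therefore fails with probability at least $1/2$ on average over $b$ and the shares, and hence for some fixed choice of them. ∎
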